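# Three limits of the discrete-time mean-variance frontier with 4/2 stochastic volatility and Vasicek interest rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2022) derived the continuous-time mean-variance frontier of a market with a Vasicek interest rate and obtained the same frontier for every member of the 4/2 family of volatility models. This paper determines how much of that result survives when the portfolio is revised at $n$ equally spaced dates and the only integrability requirement is a finite terminal variance. We assume that the strict Feller condition holds, that the Riccati equation of the continuous-time problem is solvable up to the horizon, and that the bond maturing at the horizon is traded. The minimal variance for a given mean then has exactly three possible limits, selected by explicit inequalities. In the first regime, which contains the Heston model, the continuous-time frontier is both a lower bound and the limit. In the second, the variance tends to zero exponentially fast in $n$, although there is an equivalent local martingale measure with square-integrable density. An exponential lower bound also holds there when the correlation exceeds $-1$. In the third, no strategy of finite variance ever holds the stock, and the limit is the frontier of the bond market. All three regimes occur under the parameter restrictions of Zhang (2022).

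**Keywords** Mean-variance portfolio selection · 4/2 model · Vasicek interest rate · Discrete trading · Strict local martingale

**JEL Classification** G11 · C61

## 1 Introduction

The mean-variance problem of Markowitz (1952) was solved in discrete time by Li and Ng (2000) and in continuous time by Zhou and Li (2000). Černý and Kallsen (2008) treated the Heston model, and Shen and Zeng (2015) treated markets whose price of risk is driven by a square-root factor. Zhang (2022) added a Vasicek interest rate and applied the solution to the 4/2 model of Grasselli (2017), in which the stock's own volatility is $c_1\sqrt{\alpha}+c_2/\sqrt{\alpha}$ for a Cox-Ingersoll-Ross (CIR) factor $\alpha$. The frontier in his Corollary 4.2 contains neither $c_1$ nor $c_2$, because an investor who trades continuously can undo any volatility by rescaling the position.

Two features of this result call for a closer look. First, an investor with a fixed trading calendar must carry a position through each period, whatever the volatility does. One expects the resulting loss to vanish as the calendar is refined, as it does for the Merton investor of Rogers (2001). The general theory does not guarantee this. Delbaen and Schachermayer (1996), Černý and Kallsen (2007) and Černý and Czichowsky (2022) approximate by simple strategies that are stopped at localizing random times, and a fixed calendar allows no such stopping. Failures of discrete approximation are known in other problems. Kreps and Schachermayer (2020) found one for utility maximization in random walk markets, and Jarrow et al. (2013) found others for variance swaps.

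Second, Zhang (2022) admits only strategies whose maximal wealth has a finite fourth moment. Such a condition excludes doubling strategies, but it can also exclude short sales held for a fixed time. Stochastic volatility can destroy the moments and the martingale property of a stock (Jourdain 2004; Andersen and Piterbarg 2007; Lions and Musiela 2007; Grasselli 2017). When the stock is a strict local martingale in a complete market, selling it short and replicating it is an arbitrage with unbounded interim losses (Cox and Hobson 2005; Heston et al. 2007). That argument needs continuous replication, so it does not apply to discrete trading in an incomplete market.

We therefore study the minimal variance $V_n$ over all strategies that trade at $n$ equally spaced dates, with the horizon-matched bond among the assets. We assume the strict Feller condition and a non-exploding Riccati solution. The contributions are as follows.

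1. We identify the exact parameter region in which $V_n$ converges to the frontier of Zhang (2022). In that region no strategy on any of these grids improves on it.
2. In a second explicit region, we construct strategies with the prescribed mean and variance at most $e^{-cn}$. We prove $V_n\ge e^{-Cn}$ when the correlation exceeds $-1$.
3. For all remaining parameters, we show that the stock cannot be used at any trading frequency.

To our knowledge, both the classification and the exponential rate are new. Some ingredients are not. The moment criterion in Lemma 3.2 is in the line of the papers on moment explosion cited above, and we prove it because we need the boundary cases and uniform bounds. The opportunity process is the tool of Černý and Kallsen (2007, 2008). The change of behavior at squared correlation $1/2$ is familiar from Hobson (2004).

Section 2 sets up the market and the problem. Section 3 bounds a quadratic benchmark problem, and Section 4 deduces the classification. Section 5 evaluates the thresholds numerically, and Section 6 concludes. The longer proofs are in Appendix A.

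## 2 Formulation of the problem

Fix $T>0$ and independent Brownian motions $W^0,W^1,W^2$ with their augmented filtration $(\mathcal F_t)$. Put $W^\alpha=\rho W^1+\sqrt{1-\rho^2}\,W^2$, where $\rho\in[-1,1]$. We write $\mathcal E$ for the stochastic exponential.

### 2.1 Financial market

The short rate and the volatility factor satisfy
$$dr_t=(a-br_t)\,dt-\sigma_r\,dW^0_t,\qquad d\alpha_t=\kappa(\theta-\alpha_t)\,dt+\sigma_\alpha\sqrt{\alpha_t}\,dW^\alpha_t .$$
Let $D(s)=(1-e^{-bs})/b$ and $\sigma(x)=c_1\sqrt x+c_2/\sqrt x$. The assets are cash $S^0$, the zero-coupon bond $B$ with $B_T=1$, the rollover bond $B^K$ and the stock $S^1$:
$$\begin{aligned}
dS^0_t/S^0_t&=r_t\,dt,\\
dB_t/B_t&=r_t\,dt+\sigma_rD(T-t)(\lambda_r\,dt+dW^0_t),\\
dB^K_t/B^K_t&=r_t\,dt+\sigma_rD(K)(\lambda_r\,dt+dW^0_t),\\
dS^1_t/S^1_t&=r_t\,dt+\eta_r\sigma_r(\lambda_r\,dt+dW^0_t)+\sigma(\alpha_t)(\lambda\sqrt{\alpha_t}\,dt+dW^1_t).
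\end{aligned}$$
Here $b,\sigma_r,\lambda_r,K,\kappa,\theta,\sigma_\alpha,\alpha_0>0$ and $\lambda\neq0$, and $c_1,c_2\ge0$ are not both zero. This is Example 1 of Zhang (2022). We list $B$ as a traded asset because its replication by $S^0$ and $B^K$ needs continuous trading.

The following assumption is in force throughout.

**Assumption 2.1** The Feller ratio $\nu=2\kappa\theta/\sigma_\alpha^2$ exceeds $1$, and the equation
$$A'=(\kappa+2\rho\sigma_\alpha\lambda)A+(\rho^2-\tfrac12)\sigma_\alpha^2A^2+\lambda^2,\qquad A(T)=0, \tag{1}$$
has a solution on $[0,T]$.

The second condition is automatic when $\rho^2\le1/2$. Since $A'=\lambda^2>0$ at every zero of $A$, we have $A<0$ on $[0,T)$.

We take $B$ as numeraire. Put
$$\vartheta(t)=\lambda_r-\sigma_rD(T-t),\qquad dR^0=\vartheta\,dt+dW^0,\qquad dR^1=\lambda\sqrt\alpha\,dt+dW^1 .$$
Let $g_0(t)=-\sigma_rD(T-t)$, $g_K=g_0+\sigma_rD(K)$ and $g_1=g_0+\eta_r\sigma_r$. By Itô's formula, the components of the forward price $F=(S^0,B^K,S^1)/B$ are constant multiples of $N^0$, $N^K$ and $N^1Y$, where
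$$N^i=\mathcal E\Big(\int g_i\,dR^0\Big),\qquad Y=\mathcal E\Big(\int\sigma(\alpha)\,dR^1\Big).$$
The processes $N^i$ are lognormal and independent of $(\alpha,Y)$.

### 2.2 Optimization problems

Let $h=T/n$ and $t_k=kh$.

**Definition 1** A *grid strategy* is a sequence of $\mathcal F_{t_k}$-measurable holdings $H_k\in\mathbb R^3$ of $(S^0,B^K,S^1)$, with the remaining wealth held in $B$. From initial wealth $x_0$ it produces
$$X_T=x_0/B_0+G,\qquad G=\sum_{k<n}H_k\cdot(F_{t_{k+1}}-F_{t_k}).$$
The linear space of those gains $G$ that lie in $L^2$ is denoted by $\mathcal G_n$.

Fix a target mean $\xi$ with $d=\xi-x_0/B_0\ne0$. The mean-variance problem and its benchmark problem are
$$V_n=\inf\{\operatorname{Var}G:\ G\in\mathcal G_n,\ EG=d\},\qquad \Lambda_n=\inf_{G\in\mathcal G_n}E(1-G)^2 .$$
Since $\inf_{u\in\mathbb R}E(1-uG)^2=\operatorname{Var}G/(\operatorname{Var}G+(EG)^2)$ for $G\ne0$, they are linked by
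$$V_n=d^2\Lambda_n/(1-\Lambda_n), \tag{2}$$
where $V_n=\infty$ if $\Lambda_n=1$. Define
$$\Lambda^B=\exp\Big(-\int_0^T\vartheta^2dt\Big),\qquad \Lambda^*=\Lambda^B\exp\Big(A(0)\alpha_0+\kappa\theta\int_0^TA\,dt\Big),$$
and let $V^B$ and $V^*$ be the corresponding values of the right side of (2). Then $0<V^*<V^B<\infty$. The number $V^*$ is the frontier (30) of Zhang (2022), whose function $b(t)$ is our $A(t)$. The number $V^B$ is the continuous-time frontier without the stock.

The classification depends on
$$\beta=c_2/\sigma_\alpha,\qquad m=\nu-1+4\rho\beta,\qquad f(q)=q^2+mq+2\beta^2 .$$
When $m^2\ge8\beta^2$, let $q_-\le q_+$ be the roots of $f$.

**Definition 2** The market is in

- *Regime I* if $m\ge2\sqrt2\,\beta$;
- *Regime II* if $m\le-2\sqrt2\,\beta$ and $q_-<1$;
- *Regime III* otherwise.

## 3 Bounds for the benchmark problem

Below, $c$ and $C$ are positive constants that may change from line to line, and $E_x$ is the expectation given $\alpha_0=x$. We often use the coordinate $y=2\sqrt\alpha/\sigma_\alpha$, which satisfies
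$$dy=\Big(\frac{\nu-1/2}{y}-\frac\kappa2y\Big)dt+dW^\alpha . \tag{3}$$
A *square-root process with parameters* $(\nu',\kappa')$ has drift $\nu'\sigma_\alpha^2/2-\kappa'\alpha$ and diffusion coefficient $\sigma_\alpha\sqrt\alpha$. We first record three standard facts.

**Lemma 3.1** *In (a) and (b), let $\alpha$ be a square-root process with parameters $\nu'\ge1$ and $\kappa'\in\mathbb R$, started at $x>0$.*

*(a) Put $\gamma_s=\frac12\sigma_\alpha^2\int_0^se^{-\kappa'u}du$. Then $\alpha_s/\gamma_s$ is a gamma variable of shape $\nu'+\Pi$, where $\Pi$ is Poisson with mean $xe^{-\kappa's}/\gamma_s$. For $0<s\le T$, $E\alpha_s^{-p}$ is infinite if $p\ge\nu'$ and is at most $C(x+s)^{-p}$ if $p<\nu'$.*

*(b) For small $h$, $\sup_{s\le h}y_s$ is stochastically dominated by $\frac32y_0+\sqrt h\,M$, where $M$ has Gaussian tails and a law depending only on $\nu'$.*

*(c) Let $Z=\mathcal E(\int u(t,\alpha_t)\cdot dW)$ with $u$ continuous on $[0,T]\times(0,\infty)$. Suppose that the Girsanov shift turns the equation of the factor into that of a square-root process with $\nu'\ge1$ and continuous $\kappa'(t)$. Then $Z$ is a martingale.*

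**Proof** See Appendix A.1. □

The next lemma separates Regime III from the other two.

**Lemma 3.2** *In Regime III, $E_xY_s^2=\infty$ for all $x,s>0$. In Regimes I and II, for small $h$, $0<s\le h$ and $xh\le1$,*
$$E_xY_s^2\le C\Big(\frac{x}{x+s}\Big)^{q_+}. \tag{4}$$
*If in addition $h\le x$, then*
$$E_x\big[Y_s^2e^{y_s/\sqrt h}\big]\le Ce^{Cy_0/\sqrt h}. \tag{5}$$

**Proof** See Appendix A.2. □

We now examine one period $[t,t+h]$, conditionally on $\mathcal F_t$ and with $\alpha_t=x$. We restart the clock at $t$ and normalize $N^i$ and $Y$ to start at $1$. The variables
$$\Xi^0=\frac{N^K_h-N^0_h}{\sigma_rD(K)},\qquad \Xi^1=\frac{N^1_hY_h-1-g_1(t)\Xi^0}{\sigma(x)}$$
are one-period gains of grid strategies. Put
$$\omega=\sqrt{hx}+\sqrt{h/x},\qquad U=e^{|y_h-y_0|/\sqrt h},\qquad \tau=\inf\{s:\ y_s\notin(y_0/2,2y_0)\}.$$

**Lemma 3.3** *In every regime, $\Xi^0=W^0_h+\vartheta(t)h+\mathcal R^0$ with $|E\mathcal R^0|\le Ch^2$ and $\|\mathcal R^0\|_2\le Ch$. In Regimes I and II there is $\omega_0>0$ such that, whenever $\omega\le\omega_0$,*
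$$P(\tau\le h)\le Ce^{-cx/h},\qquad \|U\|_p\le C_p\quad(p<\infty),$$
$$\Xi^1=W^1_h+\lambda\sqrt x\,h+\mathcal R^1,\qquad |E\mathcal R^1|\le C\sqrt h\,\omega^2,\qquad E[(\mathcal R^1)^2U]\le Ch\omega^2 .$$
*The constants do not depend on $(t,x,h)$, except that for $c_2=0$ they depend on a positive lower bound for $x$.*

**Proof** See Appendix A.3. □

Our lower bounds rest on the usual duality argument.

**Lemma 3.4** *Let $Q\ll P$ be a probability measure with density $Z\in L^2$ under which $(F_{t_k})$ is a martingale. Then $\Lambda_n\ge1/EZ^2$.*

**Proof** Every $G\in\mathcal G_n$ is $Q$-integrable. A martingale transform in finite discrete time whose terminal value is integrable is a martingale (Jacod and Shiryaev 1998). Hence $E[Z(1-G)]=1$, and the Cauchy-Schwarz inequality gives the claim. □

**Proposition 3.5** *In every regime, $F$ has an equivalent local martingale measure whose density satisfies $EZ_T^2\le1/\Lambda^*$. In Regime I, $\Lambda_n\ge\Lambda^*$ for all $n$, and $\Lambda_n\to\Lambda^*$.*

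**Proof** See Appendix A.4. □

**Proposition 3.6** *In Regime III, every grid strategy with $G\in L^2$ holds no stock at any date, almost surely. Moreover, $\Lambda_n\ge\Lambda^B$ for all $n$, and $\Lambda_n\to\Lambda^B$.*

**Proof** See Appendix A.5. □

In Regime II we have $q_+>0$. By (4), the stock then loses almost all its value over one period, in mean square, if the factor starts far below $h$. An investor who sells it short for the amount of the current shortfall nearly removes that shortfall. Such states are rare. Our construction therefore trades in the other states so as to move the shortfall onto paths along which the factor falls. A single weight function controls both parts of the strategy.

**Proposition 3.7** *In Regime II, $\Lambda_n\le e^{-cn}$ for all large $n$.*

**Proof** See Appendix A.6. □

**Proposition 3.8** *In Regime II with $\rho>-1$, $\Lambda_n\ge e^{-Cn}$ for all large $n$.*

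**Proof** See Appendix A.7. □

## 4 Limits of the efficient frontier

**Theorem 4.1** *Suppose that Assumption 2.1 holds, and consider the grid strategies of Definition 1.*

1. *In Regime I, $V_n\ge V^*$ for every $n$, and $V_n\to V^*$.*
2. *In Regime II, there is $c>0$ such that $V_n\le e^{-cn}$ for all large $n$. If $\rho>-1$, there is also $C>0$ such that $V_n\ge e^{-Cn}$ for all large $n$.*
3. *In Regime III, no strategy with finite terminal variance holds the stock. We have $V_n\ge V^B>V^*$ for every $n$, and $V_n\to V^B$.*

*In particular, $V_n\to V^*$ if and only if $\nu-1\ge(2\sqrt2-4\rho)\,c_2/\sigma_\alpha$.*

**Proof** Combine (2) with Propositions 3.5–3.8. □

**Corollary 4.2** *Under Assumption 2.1, the Heston model $(c_2=0)$ is always in Regime I. Regime II occurs for some $c_2$ if and only if $\rho<0$ and $\kappa\theta<\rho^2\sigma_\alpha^2$.*

**Proof** The first claim follows from $\nu>1$. The condition in the second reads $\rho<0$ and $\nu<2\rho^2$, and we have $f(1)=\nu+4\rho\beta+2\beta^2$. If the condition holds, take $\beta=|\rho|$. Then $f(1)<0$ and $f(0)>0$, so $0<q_-<1<q_+$, which is Regime II.

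Conversely, Regime II forces $\rho<-1/\sqrt2$. If $f(1)<0$, then $\nu<4|\rho|\beta-2\beta^2\le2\rho^2$. Otherwise $q_+\le1$, so $2\beta^2=q_-q_+<1$ and
$$\nu-1\le(4|\rho|-2\sqrt2)\beta<2\sqrt2|\rho|-2\le2\rho^2-1 .\qquad\square$$

**Remark 1** Assumption 3.4 of Zhang (2022) involves none of $\theta,c_1,c_2$, and it holds when $\sigma_r$ and $|\lambda|$ are small. All three regimes therefore occur under it.

**Remark 2** Regime II does not contradict Theorem 4.1 of Zhang (2022). Suppose that $E\sup_t|X_t|^4<\infty$. Then $\sup_t|X_t/B_t|\in L^2$, because $\sup_t1/B_t$ has all moments. With $Z$ from Proposition 3.5, the local martingale $ZX/B$ is then a martingale, and the variance is at least $V^*$. The strategies of Proposition 3.7 must therefore violate that moment condition. Thus in Regime II the frontier $V^*$ is a product of the restriction on interim wealth, and it falls to zero without it.

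**Remark 3** In Regime II the forward stock price is a strict local martingale under *every* equivalent local martingale measure with square-integrable density. Indeed, $N^0$ and $N^K$ are martingales under any such measure, so otherwise Lemma 3.4 would contradict Proposition 3.7.

## 5 Numerical analysis

We take from Zhang (2022) the values $b=0.266$, $\sigma_r=0.013$, $\lambda_r=0.689$, $\lambda=2.234$, $\kappa=2.115$, $\sigma_\alpha=0.505$, $\alpha_0=0.03$ and $T=1$. His value $\theta=0.051$ gives $\nu\approx0.85$, which violates the Feller condition. We raise $\theta$ to about $0.066$, so that $\nu=1.1$. All figures are rounded evaluations of the formulas above.

For his correlation $\rho=-0.514$, we find $V^*\approx0.80\,d^2$ and $V^B\approx1.68\,d^2$. Regime I ends at $c_2\approx0.0103$, and every larger $c_2$ is in Regime III. Beyond this small weight, the minimal variance is more than twice the continuous-time value at every trading frequency.

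For $\rho=-0.9$, equation (1) is still solvable on $[0,1]$, and all three limits appear. The value $V^*$ is the same in every row of the table.

| Range of $c_2$ | Regime | $\lim V_n$ |
|---|---|---|
| $0$ to $0.0079$ | I | $V^*$ |
| $0.0079$ to $0.065$ | III | $V^B$ |
| $0.065$ to $0.712$ | II | $0$ |
| above $0.712$ | III | $V^B$ |

## 6 Conclusion

The continuous-time frontier of the Vasicek-4/2 market does not depend on the volatility coefficients, but its discrete-time counterpart does, even in the limit. Under Assumption 2.1, that limit is the continuous-time frontier, zero, or the frontier of the bond market, and we have located the boundaries exactly. We have not determined the exponential constant in Regime II. The boundary case $\nu=1$ and the dynamically optimal strategies of Pedersen and Peskir (2017) are not treated here.

## Appendix A

### A.1 Proof of Lemma 3.1

The law in (a) is the noncentral chi-square law of Cox et al. (1985). A gamma variable of shape $\nu'+j$ has moment of order $-p$ at most $C(1+j)^{-p}$ when $p<\nu'$. For $j=0$ and $p\ge\nu'$ this moment is infinite. Together with $E(1+\Pi)^{-p}\le C(1+E\Pi)^{-p}$, this proves (a).

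The process $e^{\kappa's/2}y_s$ is a Bessel process of dimension $2\nu'$ run with the clock $\int_0^se^{\kappa'u}du$ (see Revuz and Yor 1999, Chapter XI). Comparison with the norm of a Brownian motion of integer dimension at least $2\nu'$ gives (b).

The same representation, with time-dependent $\kappa'$, shows that the shifted process in (c) stays in $(0,\infty)$. Let $\tau_j$ be the exit time from $(1/j,j)$. By Girsanov's theorem, $E[Z_T;\tau_j>T]$ is the probability that the shifted process has not exited by time $T$. This tends to $1$. □

### A.2 Proof of Lemma 3.2

Take $q\ge-m/2$ and $z\ge0$. By Itô's formula, the drift of $Y^2\alpha^qe^{-z\alpha}$, relative to its value, is
$$\frac{\sigma_\alpha^2f(q)}{2\alpha}+e_0+e_1\alpha,\qquad e_1=c_1^2+2\lambda c_1+(\kappa-2\rho\sigma_\alpha c_1)z+\tfrac12\sigma_\alpha^2z^2,$$
where $e_0$ is a constant. Removing this drift leaves a stochastic exponential. Its Girsanov shift makes $\alpha$ a square-root process with
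$$\nu^*=1+m+2q\ge1,\qquad \kappa^*=\kappa-2\rho\sigma_\alpha c_1+\sigma_\alpha^2z .$$
Let $E^*$ refer to that process. Lemma 3.1(c) gives, for measurable $\varphi\ge0$,
$$E_x[Y_s^2\varphi(\alpha_s)]=E^*\Big[\varphi(\alpha_s)\Big(\frac x{\alpha_s}\Big)^qe^{z(\alpha_s-x)}\exp\int_0^s\Big(\frac{\sigma_\alpha^2f(q)}{2\alpha_u}+e_0+e_1\alpha_u\Big)du\Big]. \tag{A1}$$

*Regime III.* Choose $z$ so large that $e_1\ge0$. If $m^2\ge8\beta^2$, then $q_-\ge1$. Taking $q=q_+$ gives $\nu^*=1+q_+-q_-\le q$, so $E_xY_s^2\ge cE^*\alpha_s^{-q}=\infty$.

If $m^2<8\beta^2$, take $q=-m/2$. Then $f(q)>0$ and $\nu^*=1$. Using $e^u\ge u$ in (A1), we get
$$E_xY_s^2\ge c\int_0^{s/2}E^*\big[\alpha_u^{-1}1_{\{\alpha_u\le1\}}\alpha_s^{-q}\big]du .$$
The term $\Pi=0$ in Lemma 3.1(a) shows that $E^*[\alpha_s^{-q}\mid\mathcal F_u]\ge c$ on $\{\alpha_u\le1\}$, uniformly in $u\le s/2$. Since $\nu^*=1$, we also have $E^*[\alpha_u^{-1};\alpha_u\le1]=\infty$ for $u>0$. The integral is therefore infinite.

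*Regimes I and II.* Take $z=0$ and $q=q_+$. In both regimes $q_-<1$, so $q<\nu^*$. Choose $p>1$ with $pq<\nu^*$. Lemma 3.1(a) gives $\|\alpha_s^{-q}\|_p\le C(x+s)^{-q}$. For any fixed $p'<\infty$, small $h$ and $xh\le1$, Lemma 3.1(b) gives
$$\big\|e^{|e_1|\int_0^h\alpha}\big\|_{p'}\le C,\qquad \big\|e^{y_s/\sqrt h}\big\|_{p'}\le Ce^{Cy_0/\sqrt h}.$$
Hölder's inequality in (A1) now yields (4). It also yields (5), because $x/(x+s)\in[\frac12,1]$ when $h\le x$. □

### A.3 Proof of Lemma 3.3

Write $O_*(\varepsilon)$ for a random variable whose $L^p$ norm is at most $C_p\varepsilon$ for every $p<\infty$. The lognormal formula gives
$$N^i_h=1+g_i(t)(W^0_h+\vartheta(t)h)+O_*(h),$$
and the remainder has mean $O(h^2)$. This proves the claim on $\Xi^0$. It also shows that $N^1_h-1-g_1(t)\Xi^0$ is $O_*(h)$ with mean $O(h^2)$.

We shall use the elementary bounds
$$h\le\omega^2,\qquad \sigma(x)\sqrt h\le C\omega,\qquad \sqrt h/\sigma(x)\le C\omega,\qquad \sigma(x)^{-2}\le Cx .$$
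Only the last one needs a lower bound for $x$, and only when $c_2=0$.

*The factor.* Before $\tau$, the drift in (3) is at most $C\omega/\sqrt h$ in absolute value. Hence
$$\sup_{s\le\tau\wedge h}|y_s-y_0|\le C\omega\sqrt h+\sup_{s\le h}|W^\alpha_s| . \tag{A2}$$
Since $\sqrt h\le C\omega y_0$, the first term on the right is below $y_0/4$ for small $\omega_0$. Therefore $P(\tau\le h)\le4e^{-y_0^2/(32h)}$.

On $\{\tau>h\}$, (A2) bounds all moments of $U$. On $\{\tau\le h\}$, the Cauchy-Schwarz inequality and Lemma 3.1(b) bound $E[U^p;\tau\le h]$ by $C_p\exp(-cy_0^2/h+C_py_0/\sqrt h)$, which is bounded.

*The stopped stock.* Before $\tau$ we have $\sigma(\alpha_s)\le C\sigma(x)$ and $\alpha_s\le4x$. So $Y_{s\wedge\tau}-1=O_*(\omega)$ for $s\le h$. By (A2), the ratios $\sigma(\alpha_s)/\sigma(x)$ and $\sqrt{\alpha_s/x}$, each multiplied by $1_{\{s<\tau\}}$, equal $1+O_*(\omega)$. The Burkholder-Davis-Gundy inequality then gives
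$$\frac{Y_{h\wedge\tau}-1}{\sigma(x)}=\int_0^{h\wedge\tau}\frac{Y_s\sigma(\alpha_s)}{\sigma(x)}\,dR^1_s=W^1_h+\lambda\sqrt x\,h+O_*(\sqrt h\,\omega).$$
The remainder has mean $O(\sqrt x\,h\omega)=O(\sqrt h\,\omega^2)$.

Multiplying by the independent factor $N^1_h$ and adding $(N^1_h-1-g_1(t)\Xi^0)/\sigma(x)$ changes this expression by $O_*(\sqrt h\,\omega)$, with mean $O(\sqrt h\,\omega^2)$. These remainders satisfy the required weighted bound by Hölder's inequality.

*The tail.* What is left of $\Xi^1$ is $\mathcal T=N^1_h(Y_h-Y_{h\wedge\tau})/\sigma(x)$. Apply the strong Markov property at $\tau$, the bound $U\le e^{(y_0+y_h)/\sqrt h}$, Lemma 3.1(b) and (5). This gives
$$E[\mathcal T^2U]\le Cx\,e^{Cy_0/\sqrt h}\,E[Y_\tau^2;\tau<h]\le Cx\,e^{-cx/h}.$$
The right side is at most $Ch(h/x)^2\le Ch\omega^4$. This bounds both $E[\mathcal T^2U]$ and $(E\mathcal T)^2$ as required. □

### A.4 Proof of Proposition 3.5

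*Step 1: lower bound.* Define
$$L_t=\exp\Big(-\int_t^T\vartheta^2du+\kappa\theta\int_t^TA\,du+A(t)\alpha_t\Big),\qquad \mu_t=\big(\vartheta(t),\,(\lambda+\rho\sigma_\alpha A(t))\sqrt{\alpha_t}\big),$$
and $\Psi_{s,t}=\mathcal E(-\int_s^\cdot\mu\cdot dR)_t$. Then $0<L\le1$, $L_0=\Lambda^*$ and $L_T=1$. By (1),
$$dL/L=|\mu|^2dt+\sigma_\alpha A\sqrt\alpha\,dW^\alpha .$$
Itô's formula shows that $L\Psi_{s,\cdot}^2$ is a positive local martingale. Hence
$$E[\Psi_{s,T}^2\mid\mathcal F_s]\le L_s\le1 . \tag{A3}$$
It also gives
$$Z:=\frac{L\Psi_{0,\cdot}}{L_0}=\mathcal E\Big(-\int\vartheta\,dW^0-\int\lambda\sqrt\alpha\,dW^1+\int\sqrt{1-\rho^2}\,\sigma_\alpha A\sqrt\alpha\,dW^2\Big).$$

The shifts associated with $Z$, $ZN^0$ and $ZN^K$ leave $\nu$ unchanged, so these are martingales by Lemma 3.1(c). The process $ZN^1Y$ is a local martingale, and (A3) gives $EZ_T^2\le1/\Lambda^*$. This proves the first assertion.

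The shift associated with $ZN^1Y$ replaces $\nu$ by $\nu+2\rho\beta=1+m-2\rho\beta$. In Regime I this is at least $1$, so $ZN^1Y$ is also a martingale. Lemma 3.4 gives $\Lambda_n\ge\Lambda^*$.

*Step 2: approximation of integrals.* Let $\mathcal G_\infty$ be the set of $G\in L^2$ whose distance from $\mathcal G_n$ tends to zero. It is a closed linear subspace of $L^2$.

Let $\varphi=(\varphi^0,\varphi^1)$ be bounded, continuous and adapted, with $\varphi^1=0$ whenever $\alpha$ lies outside a fixed compact subset of $(0,\infty)$. Consider the gain
$$\sum_k\big(\varphi^0_{t_k}\Xi^0_k+\varphi^1_{t_k}\Xi^1_k\big)\in\mathcal G_n,$$
where the subscript $k$ indicates the period. By Lemma 3.3, the remainders in this sum have conditional means $O(h^{3/2})$ and conditional second moments $O(h^2)$. Their total is therefore $O(\sqrt h)$ in $L^2$. The leading terms converge in $L^2$ to $\int\varphi\cdot dR$, which thus belongs to $\mathcal G_\infty$.

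Continuous cutoffs in $t$, $\alpha$ and $|\varphi|$, together with dominated convergence, extend this conclusion. It holds for any $\varphi$ that is continuous and adapted on an interval $[s,s']$, vanishes outside it, and satisfies
$$E\sup_{s\le t\le s'}|\varphi_t|^2(1+\alpha_t)<\infty . \tag{A4}$$

*Step 3: upper bound.* The drift and the quadratic variation of $\log\Psi_{s,\cdot}$ are bounded by $C\int(1+\alpha)$. By Lemma 3.1(b), this integral has any prescribed exponential moment on short intervals, uniformly for bounded $\alpha_s$. The permitted length does not depend on the bound for $\alpha_s$. Doob's and Hölder's inequalities then provide a partition $0=s_0<\dots<s_J=T$ such that
$$E\Big[\sup_{s_j\le t\le s_{j+1}}\Psi_{s_j,t}^4\ \Big|\ \mathcal F_{s_j}\Big]$$
is bounded on every set $\{\alpha_{s_j}\le C\}$.

We claim that $\zeta(1-\Psi_{s_j,T})\in\mathcal G_\infty$ for every $\zeta\in L^2(\mathcal F_{s_j})$. This is trivial for $j=J$, and we argue backward. By (A3) and closedness, we may assume that $\zeta$ is bounded and vanishes for large $\alpha_{s_j}$. Then
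$$\zeta(1-\Psi_{s_j,T})=\int_{s_j}^{s_{j+1}}\zeta\Psi_{s_j,t}\,\mu_t\cdot dR_t+\zeta\Psi_{s_j,s_{j+1}}(1-\Psi_{s_{j+1},T}).$$
The integrand satisfies (A4), and the last term lies in $\mathcal G_\infty$ by induction. This proves the claim.

Taking $j=0$ and $\zeta=1$ gives $\limsup\Lambda_n\le E\Psi_{0,T}^2\le\Lambda^*$. □

### A.5 Proof of Proposition 3.6

Let $\Sigma_k=1-\sum_{j<k}H_j\cdot(F_{t_{j+1}}-F_{t_j})$, and suppose that $\Sigma_{k+1}\in L^2$. Given $\mathcal F_{t_k}$, the first two components of $F_{t_{k+1}}$ have finite second moments. The third does not, by Lemma 3.2. Hence the stock holding at $t_k$ is zero almost surely.

Put $Z^0=\mathcal E(-\int\vartheta\,dW^0)$. Since $Z^0N^0$ and $Z^0N^K$ are martingales,
$$\Sigma_k=E\big[\Sigma_{k+1}Z^0_{t_{k+1}}/Z^0_{t_k}\mid\mathcal F_{t_k}\big],\qquad\text{so}\qquad E\Sigma_k^2\le\exp\Big(\int_{t_k}^{t_{k+1}}\vartheta^2dt\Big)E\Sigma_{k+1}^2 .$$
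Backward induction from $\Sigma_n=1-G$ shows that the stock is never held and that $E(1-G)^2\ge\Lambda^B$.

When $\varphi^1=0$, Step 2 of Appendix A.4 uses only the estimate for $\Xi^0$, which holds in every regime. Thus $1-\mathcal E(-\int\vartheta\,dR^0)_T\in\mathcal G_\infty$. The second moment of this exponential is $\Lambda^B$, so $\Lambda_n\to\Lambda^B$. □

### A.6 Proof of Proposition 3.7

Put $q=q_+$ and $\varkappa=\rho^2-\frac12$. Regime II means in particular that
$$0<\nu-1\le(4|\rho|-2\sqrt2)\beta,\qquad \rho<-1/\sqrt2 .$$
So $c_2>0$ and $\varkappa>0$. Since $q_-q_+=2\beta^2$, we have $q\ge\sqrt2\,\beta$, and therefore
$$2\varkappa q\ge(\sqrt2|\rho|+1)(\sqrt2|\rho|-1)\sqrt2\,\beta>(4|\rho|-2\sqrt2)\beta\ge\nu-1 . \tag{A5}$$

*Step 1: the weight.* By (A5), we can choose $v_0\in(0,\frac12]$ with $\varkappa(2q-18v_0^2)>\nu-1$. Let $\chi$ equal $0$ on $(0,2v_0]$, equal $1$ on $[3v_0,\infty)$, and be linear in between. Set $u(v)=2q-2v^2$ on $(0,2v_0]$, and continue $u$ by the equation
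$$vu'=\chi(v)\,u\min\{1,\varkappa u-\nu+1\}-4(1-\chi(v))v^2 .$$
As long as $\varkappa u>\nu-1$, we have $u'\ge-4v1_{\{v\le3v_0\}}$. Hence $u\ge2q-18v_0^2$ everywhere, and $\varkappa u-\nu+1$ is bounded away from zero. Beyond $3v_0$ the function $u$ increases without bound. Once $u\ge\nu/\varkappa$ the equation reads $vu'=u$, so $u(v)=p_*v$ for large $v$, with $p_*>0$.

Let $\phi'=u/v$ with $\phi(v)=2q\log v-v^2$ on $(0,2v_0]$, and put $\ell=e^\phi$. Then $\phi$ is increasing and $\phi(v)=p_*v+O(1)$ at infinity. On $[v_0/2,\infty)$, $\phi'$ is bounded and $\phi''$ is bounded and Lipschitz. Moreover,
$$\mathcal H(v):=\tfrac12\phi''+\frac{\nu-1/2}{v}\phi'-\varkappa(\phi')^2=\frac{\frac12vu'-u(\varkappa u-\nu+1)}{v^2}\le-\frac{u(\varkappa u-\nu+1)}{2v^2}.$$
The last expression is negative and tends to $-\varkappa p_*^2/2$. So $\mathcal H\le-c_*$ on $[v_0,\infty)$ for some $c_*\in(0,1]$.

Let $\eta,\delta\in(0,1]$ be small constants, to be fixed below. Put $\epsilon=h/\eta$. In each period write $v=y_0/\sqrt\epsilon$ and $v_h=y_h/\sqrt\epsilon$ for the initial and final values of the rescaled factor. Define
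$$\Theta=\begin{cases}N^1_hY_h,& v\le v_0,\\[2pt] 1+\pi\,\Xi^1/\sqrt\epsilon,\quad \pi=-\rho\phi'(v),& v_0<v\le\delta/\epsilon .\end{cases}$$
In both cases $1-\Theta$ is a one-period gain. We shall show that, for small $h$,
$$E[\Theta^2\ell(v_h)]\le(1-\tfrac12c_*\eta)\,\ell(v)\qquad\text{for all }v\le\delta/\epsilon . \tag{A6}$$
The constants in Steps 2 and 3 do not depend on $\eta,\delta,h$ or $v$.

*Step 2: the case $v\le v_0$.* Put $\psi(v)=v^{-2q}\ell(v)$. Then $\psi(v)=e^{-v^2}$ on $(0,2v_0]$, and $\psi(v)\le Ce^{Cv}$ everywhere. By independence and (A1) with $z=0$,
$$E[\Theta^2\ell(v_h)]=(1+O(h))\,v^{2q}\,E^*\big[\psi(v_h)\,e^{e_0h+e_1\int_0^h\alpha}\big].$$
By Lemma 3.1(b), under $P^*$ the variable $v_h$ is stochastically dominated by $\frac32v_0+\sqrt\eta\,M$. Thus $\|\psi(v_h)\|_2\le C$ and $P^*(v_h>2v_0)\le Ce^{-c/\eta}$. The same lemma shows that the exponential factor is $1+O(h)$ in $L^2$.

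The law in Lemma 3.1(a) gives
$$E^*e^{-v_h^2}=(1+2\eta)^{-\nu^*}e^{-v^2/(1+2\eta)}+O(h)=e^{-v^2}\big(1-2\eta(\nu^*-v^2)+O(\eta^2+h)\big).$$
Since $\nu^*\ge1$ and $v\le\frac12$, we conclude that
$$E[\Theta^2\ell(v_h)]\le\big(1-\tfrac32\eta+C\eta^2+Ch\big)\ell(v). \tag{A7}$$

*Step 3: the case $v_0<v\le\delta/\epsilon$.* Here $x=\sigma_\alpha^2\epsilon v^2/4$. Therefore
$$\sqrt{hx}\le C\delta\sqrt\eta,\qquad x/h\ge c/\eta,\qquad \omega\le C\sqrt\eta,$$
and Lemma 3.3 applies when $\eta$ is small. Put $w=W^\alpha_h/\sqrt\epsilon$ and $w^1=W^1_h/\sqrt\epsilon$. These are centered Gaussian variables with variance $\eta$ and covariance $\rho\eta$. Let $\varepsilon_*=\eta(\delta+\sqrt\eta)$ and $J=\ell(v_h)/\ell(v)$. Since $\phi$ is increasing and $\phi'$ is bounded on $[v_0,\infty)$, we have $J\le U$ for small $\eta$.

On $\{\tau>h\}$, (3) and (A2) give
$$v_h-v=w+\eta\,\frac{\nu-1/2}{v}+O_*(\varepsilon_*).$$
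Here the mean-reversion term contributes at most $\kappa\eta\epsilon v\le\kappa\eta\delta$, and freezing $1/y$ costs $O_*(\eta\omega)$. On this event $v_h\ge v_0/2$, so Taylor's formula applies with error at most $C|v_h-v|^3e^{C|v_h-v|}$. The complementary event has probability at most $Ce^{-c/\eta}$, and all moments of $J\le U$ are bounded. Hence, on the whole space,
$$J=1+\phi'w+\eta\,\frac{\nu-1/2}{v}\phi'+\tfrac12\big(\phi''+(\phi')^2\big)w^2+O_*(\varepsilon_*), \tag{A8}$$
with the derivatives evaluated at $v$.

By Lemma 3.3, $\Theta=1+\pi w^1+\mathcal R$, where
$$|E\mathcal R|\le C\varepsilon_*,\qquad E[\mathcal R^2U]\le C\eta^2 .$$
Also $\|(1+\pi w^1)J-1\|_2\le C\sqrt\eta$ by (A8). The Cauchy-Schwarz inequality shows that the terms of $E[\Theta^2J]$ containing $\mathcal R$ add up to $O(\varepsilon_*)$. Inserting (A8) in the remaining term gives
$$E[\Theta^2J]=1+\eta\Big(\frac{\nu-1/2}{v}\phi'+\tfrac12\phi''+\tfrac12(\phi')^2+2\rho\pi\phi'+\pi^2\Big)+O(\varepsilon_*).$$
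With $\pi=-\rho\phi'$, the bracket equals $\mathcal H(v)$. Thus
$$E[\Theta^2J]\le1-c_*\eta+C\eta(\delta+\sqrt\eta). \tag{A9}$$
Now fix $\eta$ and $\delta$ small enough. Then (A7) and (A9) imply (A6) for all small $h$.

*Step 4: the strategy.* Let $v^{(k)}=y_{t_k}/\sqrt\epsilon$. Let $j$ be the first $k\le n-1$ with $v^{(k)}>\delta/\epsilon$, and $j=\infty$ if there is none. Set $\Sigma_0=1$ and $\Sigma_{k+1}=\Sigma_k\Theta_k$, where $\Theta_k$ is the variable $\Theta$ of period $k$, with two exceptions:

- $\Theta_k=1$ for $k\ge j$;
- $\Theta_{n-1}=1$ if $v^{(n-1)}>v_0$.

Then $1-\Sigma_n$ is the gain of a grid strategy. Put $\gamma=1-\frac12c_*\eta$. By (A6),
$$\mathcal M_k=\gamma^{-(k\wedge j)}\,\Sigma_{k\wedge j}^2\,\ell(v^{(k\wedge j)}),\qquad 0\le k\le n-1,$$
is a nonnegative supermartingale.

On $\{j<\infty\}$ we have $\Sigma_n^2\le\mathcal M_{n-1}/\ell(\delta/\epsilon)$. On $\{j=\infty\}$ we have
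$$E[\Theta_{n-1}^2\mid\mathcal F_{t_{n-1}}]\le C\ell(v^{(n-1)}),$$
where $C$ may now depend on $\eta$. This is immediate if $v^{(n-1)}>v_0$. Otherwise it follows from (4), because $(x/h)^q=(\sigma_\alpha^2v^2/(4\eta))^q$. Consequently,
$$\Lambda_n\le E\Sigma_n^2\le\ell(v^{(0)})\Big(C\gamma^{n-1}+\frac1{\ell(\delta/\epsilon)}\Big).$$
Since $\epsilon=T/(\eta n)$, we have $\log\ell(v^{(0)})=O(\sqrt n)$ and $\log\ell(\delta/\epsilon)=p_*\delta\eta n/T+O(1)$. The right side is therefore at most $e^{-cn}$ for large $n$. □

### A.7 Proof of Proposition 3.8

Let $I=[\alpha_0/2,2\alpha_0]$. For a period starting from $x\in I$, define the events
$$\mathcal A^\pm=\{\alpha_h\in I,\ \pm(Y_h-1)>0\}.$$
By the estimates of Appendix A.3,
$$h^{-1/2}\Big[(\alpha_h-x,\ Y_h-1)-\big(\sigma_\alpha\sqrt x\,W^\alpha_h,\ \sigma(x)W^1_h\big)\Big]\to0$$
in probability, uniformly in $x\in I$. Since $|\rho|<1$, the approximating Gaussian pair is nondegenerate.

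Require $0<\alpha_h-x<\sqrt h$ when $x$ is in the lower half of $I$, and $-\sqrt h<\alpha_h-x<0$ when it is in the upper half. This shows that $P(\mathcal A^\pm)\ge c_0>0$ for all $x\in I$ and all small $h$.

The conditional means of $Y_h-1$ on $\mathcal A^+$ and $\mathcal A^-$ are finite and have opposite signs. So some convex combination $\zeta$ of the two variables $1_{\mathcal A^\pm}/P(\mathcal A^\pm)$ satisfies
$$E\zeta=1,\qquad E[\zeta Y_h]=1,\qquad 0\le\zeta\le1/c_0 .$$
Let $\zeta_k$ be this variable for period $k$, with $\zeta_k=1$ if $\alpha_{t_k}\notin I$. With $Z^0$ as in Appendix A.5, put
$$Z=Z^0_T\prod_{k<n}\zeta_k .$$
Under the measure with density $Z$, the factor lies in $I$ at every grid date. By the independence of $W^0$ and $(\alpha,Y)$, the sequence $(F_{t_k})$ is a martingale under this measure. Finally, $EZ^2\le c_0^{-2n}/\Lambda^B$, and Lemma 3.4 gives $\Lambda_n\ge c_0^{2n}\Lambda^B$. □
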